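# An Actor-Critic Algorithm with Exact Minimax Regret for Mobile Health Interventions with Hidden Delayed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for personalizing a Just-In-Time Adaptive Intervention (JITAI) usually model the user as a contextual bandit or a Markov decision process. Burden and habituation are delayed and largely unmeasured, so both models can fail. In this article, we determine the cost of learning the best interpretable stochastic policy without either model. The user may have an arbitrary hidden state whose influence fades with time, and the optimal policy is assumed to be well separated. If the influence fades like $e^{-k/\tau}$, the local minimax regret is $(\tau/8)\,\sigma_*^2\operatorname{tr}(H^{-1}F)\log^2T$ to first order. Here $H$ is the curvature of the objective, $F$ is the Fisher information of the policy and $\sigma_*^2$ is a residual long-run variance. If it fades like $k^{-\beta}$ with $\beta>1$, the minimax regret has order $T^{1/(2\beta)}$. We give an actor-critic algorithm that attains both rates and comes arbitrarily close to the constant. It also yields valid confidence intervals for the optimal policy, even when the critic is misspecified.

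## 1 Introduction

A Just-In-Time Adaptive Intervention (JITAI) uses a phone or a wearable device to decide, several times a day, whether a person should receive treatment (Nahum-Shani et al., 2018). The decision is made by a *policy*, which maps the current context to a treatment probability. Scientists want to learn this policy separately for each user while the intervention runs. They also want confidence intervals for its coefficients, because these show which variables are worth collecting.

Lei, Lu, Tewari and Murphy (2017) posed this problem for logistic policies, with a penalty that keeps treatment random. They proved regret bounds and root-$T$ asymptotic normality for an actor-critic algorithm, assuming i.i.d. contexts and a linear reward. Their simulations, modeled on the HeartSteps study (Klasnja et al., 2015), show how much rests on these assumptions. When treatment increases later disengagement, the algorithm settles on a myopic policy, and the coverage of a nominal 95% interval falls as low as 7%. A Markov model repairs this only if disengagement, and everything else that carries a delayed effect, is measured.

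The main contribution of this article is a sharp solution of their problem when the state of the user is hidden and unmodeled. There are three findings.

1. Under geometrically fading memory, the optimal regret is of order $\log^2T$, and we find the exact constant. Under polynomially fading memory it is of order $T^{1/(2\beta)}$. Both are below $\sqrt T$, and neither depends on the number of hidden states.
2. No exploration is needed beyond the randomization already in the policy. Under geometric memory, one algorithm is asymptotically optimal for both regret and estimation.
3. The lower bounds are local. They hold in every neighborhood of a nondegenerate, rapidly mixing user, including a contextual bandit. No design gives uniformly valid root-$T$ confidence intervals on such a neighborhood of a bandit.

Section 2 states the model and Section 3 the algorithm. Section 4 gives the upper and lower bounds and compares them with earlier work. Section 5 concludes. All proofs are in the supplementary material.

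## 2 Learning JITAIs with Hidden Delayed Effects

A *user* $M$ has a hidden state $U_t$, and the context $S_t$ is a function of $U_t$. After action $A_t\in\{0,1\}$, the reward $R_t\in[-1,1]$ and the next state are drawn from a kernel $P(dr,du'\mid U_t,A_t)$. All spaces are standard Borel. The state space and kernel are unknown, and the state may contain the whole history. The learner sees only $X_t=(S_t,A_t,R_t)$.

Given a policy feature $g$ with $|g|\le1$, the policies are
$$\pi_\theta(1\mid s)=\frac{e^{g(s)^T\theta}}{1+e^{g(s)^T\theta}},\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^p$ is a closed ball. A *learning rule* chooses $\theta_t\in\Theta$ from past observations, possibly at random, and draws $A_t$ from $\pi_{\theta_t}(\cdot\mid S_t)$.

We consider two memory profiles, with $C_0>1$, $\tau>0$ and $\beta>1$:
$$\text{(G)}\quad\rho(k)=C_0e^{-k/\tau},\qquad\qquad\text{(P)}\quad\rho(k)=C_0(1+k)^{-\beta}.$$

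**Assumption 1 (Fading memory).** Start the user at time $0$ in any two states, and apply the same deterministic sequence of parameters from $\Theta$. For every finite $I\subset\{0,1,\dots\}$, the two laws of $(X_k)_{k\in I}$ are within total variation distance $\sum_{k\in I}\rho(k)$.

This holds whenever the two runs can be coupled so that $P(X_k\ne X_k')\le\rho(k)$. In particular, it covers the mixing partially observed Markov decision processes (POMDPs) of Hu and Wager (2023).

### 2.1 The Regularized Average Reward

For fixed $\theta$, Assumption 1 makes the laws of $(X_n,\dots,X_{n+k})$ a Cauchy sequence in $n$. The limits define a stationary process, whose expectation we write as $\mathbb E_\theta$. Following Lei et al. (2017), fix $\lambda\ge0$ and put
$$Y_t(\theta)=R_t-\lambda\,(g(S_t)^T\theta)^2,\qquad J(\theta)=\mathbb E_\theta Y_0(\theta).$$
Thus $J$ includes every delayed effect of treatment. With $\theta^*$ its maximizer, the regularized regret is
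$$\mathrm{Reg}(T)=\sum_{t=1}^T\{J(\theta^*)-J(\theta_t)\}.$$
The next assumption is a quantitative form of their uniqueness and invertibility conditions.

**Assumption 2 (Well-separated optimum).** The point $\theta^*$ is at distance at least $\kappa>0$ from the boundary of $\Theta$. Moreover $J(\theta^*)-J(\theta)\ge\kappa|\theta-\theta^*|^2$ on $\Theta$, and $\mathbb E_{\theta^*}[g(S_0)g(S_0)^T]\succeq\kappa I$.

The function $J$ need not be concave. Let $\mathcal M$ be the class of users that satisfy both assumptions.

## 3 Learning the Optimal Policy: a Long-Window Actor-Critic Algorithm

The following notation is used throughout. The first two rows refer to the parameter currently in use.

| Notation | Description |
|---|---|
| $g_t,\ \pi_t,\ Y_t$ | $g(S_t),\ \pi_\theta(1\mid S_t),\ Y_t(\theta)$ |
| $\psi_t$ | policy score $(A_t-\pi_t)g_t$ |
| $F(\theta)$ | $\mathbb E_\theta[\psi_0\psi_0^T]$, with $F=F(\theta^*)$ |
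| $H$ | $-\nabla^2J(\theta^*)$, which exists by Lemma 1 |
| $L(t)$ | memory length $\min\{k\ge1:\rho(k)\le t^{-1/2}\}$ |

We have $L(t)\sim(\tau/2)\log t$ under (G) and $L(t)\asymp t^{1/(2\beta)}$ under (P).

Time is divided into epochs. Epoch $j$ ends at $t_j=\lceil\exp(j^{2/3})\rceil$, has length $n_j=t_j-t_{j-1}$ with $t_0=0$, and uses one parameter $\hat\theta_j$. It has a short window $m_j=\lceil\log(j+1)\rceil$ and a main window $\ell_j=\ell(t_j)$, where
$$\ell(t)=\lceil(\tau/2)\log t+\sqrt{\log t}\,\rceil\ \text{ under (G)},\qquad\ell(t)=\lceil t^{1/(2\beta)}\rceil\ \text{ under (P)}.$$
Below, "ave" is the average over those $t$ for which all displayed time indices lie in the epoch.

**The critic** estimates the cumulative effect of one treatment on all later rewards. Let $f_t$, with $|f_t|\le1$, be a feature vector computed from $S_t$ and a fixed number of earlier observations. For a ridge parameter $\zeta>0$, put
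$$\hat\mu_j=\big(\zeta I+\operatorname{ave}\pi_t(1-\pi_t)f_tf_t^T\big)^{-1}\operatorname{ave}\Big[(A_t-\pi_t)f_t\sum_{0\le k<m_j}Y_{t+k}\Big].\tag{1}$$
This is a centered least squares fit in the style of Boruvka et al. (2018). The linear model need not be correct.

**The actor** combines a rough global estimate with a precise local one. The global estimate uses the partial-history importance weights of Hu and Wager (2023):
$$\hat J_j(\theta)=\operatorname{ave}\Big[Y_t(\theta)\prod_{0\le k<m_j}\frac{\pi_\theta(A_{t-k}\mid S_{t-k})}{\pi_{\hat\theta_j}(A_{t-k}\mid S_{t-k})}\Big].\tag{2}$$
For the local estimate, let $Z_t$ be the sum of those $\psi_i$ with $t-\ell_j<i\le t$ that lie in the epoch. Put $W_t=Y_t-(A_t-\pi_t)f_t^T\hat\mu_{j-1}$ and $\bar W=\operatorname{ave}W_t$. The gradient estimate is
$$\hat G_j=\operatorname{ave}\big[Z_t(W_t-\bar W)+\pi_t(1-\pi_t)g_tf_t^T\hat\mu_{j-1}-2\lambda g_tg_t^T\hat\theta_j\big].\tag{3}$$

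> **Algorithm 1.** Start with any $\hat\theta_1\in\Theta$, $\hat\mu_0=0$ and $\hat H_0=I$. For $j=1,2,\dots$:
>
> 1. Use $\pi_{\hat\theta_j}$ throughout epoch $j$.
> 2. **Critic update.** Compute $\hat\mu_j$ from (1).
> 3. **Pilot update.** Take $\bar\theta_j\in\arg\max_\Theta\hat J_j$ and $\hat H_j=-\nabla^2\hat J_j(\bar\theta_j)$. Replace $\hat H_j$ by $I$ if it is singular.
> 4. **Actor update.** Let $\theta_j'=\hat\theta_j+(n_j/t_j)\hat H_{j-1}^{-1}\hat G_j$. If $\theta_j'\in\Theta$ and $|\theta_j'-\bar\theta_j|\le m_j^{-1/2}$, set $\hat\theta_{j+1}=\theta_j'$. Otherwise set $\hat\theta_{j+1}=\bar\theta_j$.

## 4 Regret Analysis and Inference for the Actor-Critic Algorithm

Let $b_t$ be a bounded function of $S_t$ and finitely many earlier observations. Write $\sigma^2(\theta,b)$ for the long-run variance (the sum of all autocovariances) of $Y_t-(A_t-\pi_t)b_t$ under $\mathbb E_\theta$. Define
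$$\sigma_*^2=\inf_b\sigma^2(\theta^*,b),\qquad\sigma_f^2=\sigma^2(\theta^*,f^T\mu^*),$$
where $\mu^*$ minimizes $\sigma^2(\theta^*,f^T\mu)+\zeta|\mu|^2$. Rich features and a small $\zeta$ bring $\sigma_f^2$ arbitrarily close to $\sigma_*^2$. For a contextual bandit, identity (9) below gives $\sigma_*^2=\mathbb E\operatorname{Var}(R\mid S,A)+\operatorname{Var}\mathbb E(Y\mid S)$.

### 4.1 Regret in Regularized Average Reward

**Theorem 1 (Regret).** Uniformly over $\mathcal M$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le\Big\{\frac\tau8\,\sigma_f^2\operatorname{tr}(H^{-1}F)+o(1)\Big\}\log^2T$$
under (G), and $\mathbb E\,\mathrm{Reg}(T)=O(T^{1/(2\beta)})$ under (P).

The same bounds hold for the realized loss $TJ(\theta^*)-\mathbb E\sum_tY_t(\theta_t)$. By Assumption 1, each of the $O(\log^{3/2}T)$ epochs contributes $O(1)$ to the difference.

### 4.2 Asymptotic Normality of the Actor

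Put $V_j=t_j^{-2}\sum_{i\le j}n_i\ell_i$ and $\Sigma=\sigma_f^2H^{-1}FH^{-1}$. Under (G), $V_j\sim L(t_j)/t_j$. Let $\hat\Sigma_j$ be the plug-in estimate formed from $\hat H_j$ and
$$\hat F_j=\operatorname{ave}\psi_t\psi_t^T,\qquad\hat\sigma_j^2=\frac1{m_j}\operatorname{ave}\Big(\sum_{0\le k<m_j}(W_{t+k}-\bar W)\Big)^2.$$

**Theorem 2 (Asymptotic properties of the actor).** Assume (G), or assume (P) and use the window $\ell(t)=\lceil t^{1/(2\beta)}\log t\rceil$. Uniformly over $\mathcal M$,
$$V_j^{-1/2}(\hat\theta_{j+1}-\theta^*)\Rightarrow N(0,\Sigma),\qquad\hat\Sigma_j\to\Sigma\ \text{ in probability},$$
and $\mathbb E(w^T(\hat\theta_{j+1}-\theta^*))^2\le(w^T\Sigma w+o(1))V_j$ for each $w\in\mathbb R^p$.

Wald intervals therefore have asymptotically nominal coverage, uniformly over users with $\sigma_f$ bounded away from zero. A poor critic affects only their width.

### 4.3 Matching Lower Bounds

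Measure the distance between users through their observable laws:
$$d(M,M')=\sum_{k\ge0}2^{-k}\sup_{\theta\in\Theta}\mathrm{TV}\big(P^M_\theta(X_0,\dots,X_k),\,P^{M'}_\theta(X_0,\dots,X_k)\big).$$
Let $\gamma(k)$ be the supremum of the total variation distance between the laws of $U_k$ from two starting states, under a common parameter sequence. Call $M_0$ *regular* if the following hold:

- $\gamma(k)<\rho(k)$ for all $k$;
- $\gamma(m)<\rho(m)/\rho(0)$ for some $m$;
- Assumption 2 holds with a constant larger than $\kappa$.

The first two conditions say that $M_0$ mixes strictly faster than the class requires. Every contextual bandit satisfies them.

Fix a regular $M_0$ with $\sigma_*>0$, and evaluate $\sigma_*,H,F$ at $M_0$. Put
$$\mathcal N_r=\{M\in\mathcal M:d(M,M_0)<r\},\qquad\mathcal R_T(r)=\inf_{\text{learning rules}}\ \sup_{M\in\mathcal N_r}\mathbb E\,\mathrm{Reg}(T).$$

**Theorem 3 (Exact minimax regret).** Under (G),
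$$\lim_{r\downarrow0}\liminf_{T\to\infty}\frac{\mathcal R_T(r)}{\log^2T}=\lim_{r\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(r)}{\log^2T}=\frac\tau8\,\sigma_*^2\operatorname{tr}(H^{-1}F).$$
Under (P), $\mathcal R_T(r)\asymp T^{1/(2\beta)}$ for every $r>0$.

**Theorem 4 (Limits of inference).** Fix $r>0$.

(a) Assume (G). For any learning rule with $\sup_{\mathcal N_r}\mathbb E\,\mathrm{Reg}(T)=o(T/\log T)$, any estimator $\tilde\theta_T$ and any $w$,
$$\liminf_{T\to\infty}\ \sup_{\mathcal N_r}\ \frac T{L(T)}\,\mathbb E\big(w^T(\tilde\theta_T-\theta^*)\big)^2\ge\sigma_*^2\,w^TH^{-1}FH^{-1}w.$$

(b) Assume (G) or (P), let $\alpha<1/2$, and suppose that $M_0$ is fully observed, so that $U_t=S_t$. Let the actions be chosen by any adaptive design. There is $c>0$ such that, for large $T$, every confidence set for $\theta^*$ with coverage at least $1-\alpha$ on $\mathcal N_r$ has diameter at least $c\sqrt{L(T)/T}$ with probability at least $c$ under $M_0$.

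The following heuristic explains the rates. Suppose the user responds, with amplitude $t^{-1/2}$, to the standardized number of treatments among the last $L(t)$ decision points. Assumption 1 allows this, and $t$ observations cannot reliably detect it. A change $\Delta$ in $\theta$ moves the standardized count by about $\sqrt{L(t)}\,\Delta$, so the response moves $\theta^*$ by about $\sqrt{L(t)/t}$. The resulting regret is of order $\sum_tL(t)/t$.

We now compare these results with earlier work.

*Regret.* Lei et al. (2017) bound the regularized regret by $\tilde O(T^{2/3})$ for i.i.d. contexts and linear rewards. Azizzadenesheli et al. (2016) obtain $\tilde O(\sqrt T)$ regret against memoryless policies in finite POMDPs. They need rank conditions on the hidden model, but no curvature. Lale et al. (2020) obtain polylogarithmic regret for partially observed linear systems. With only noisy function values, smooth strongly concave problems have regret of order at least $\sqrt T$ (Shamir, 2013). To our knowledge, no earlier work gives polylogarithmic regret with an unrestricted hidden state, or the constant in Theorem 3.

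*Estimation.* The sum $Z_t$ is a truncated form of the eligibility trace of Baxter and Bartlett (2001), and the critic acts as a control variate (Greensmith et al., 2004). Johari et al. (2025) analyze truncated gradients under a Bernoulli design and prove a central limit theorem for a fixed window. An augmented version appears in arXiv:2612.32477. Lai and Wager (2026) give doubly robust gradient estimates from independent trajectories. These papers evaluate perturbations of a given policy. Hu and Wager (2023) show that evaluating a different policy from one trajectory is polynomially slower than root-$T$. By Theorem 2, an online learner loses only a factor $\sqrt{\log T}$ under geometric mixing.

*Methods.* The actor update is a stochastic Newton step (Venter, 1967). Our lower bounds use the van Trees inequality (Gill and Levit, 1995), applied to regret as in Goldenshluger and Zeevi (2009). Efficiency at squared-error rate $\log T/T$ has a precedent in the estimation of analytic densities (Golubev and Levit, 1996).

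## 5 Conclusion

A personalized stochastic policy can be learned, with valid confidence intervals, without a model of burden or habituation. The price is set by $L(t)$, the lag at which delayed effects fall below the noise level.

Several limitations remain. The results are asymptotic, and we have not studied sample sizes typical of a trial. Rewards are bounded and forgetting is uniform, which excludes Gaussian autoregressive contexts. The pilot step is a nonconvex optimization. The exact constant under (P) is open. The users in the lower bound have memory that grows with $T$, so faster rates may hold when the number of hidden states is bounded. Finally, the window uses $\tau$ or $\beta$. For unknown $\tau$, the proofs show that $\ell(t)\asymp\log t\log\log t$ gives valid intervals and regret $O(\log^2T\log\log T)$.

## References

Augmented truncated policy gradients for quickback experiments (2026). arXiv:2612.32477.

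Azizzadenesheli, K., Lazaric, A. and Anandkumar, A. (2016). Reinforcement learning of POMDPs using spectral methods. *COLT*.

Baxter, J. and Bartlett, P. (2001). Infinite-horizon policy-gradient estimation. *J. Artif. Intell. Res.* 15.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Goldenshluger, A. and Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* 19.

Golubev, G. and Levit, B. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* 5.

Greensmith, E., Bartlett, P. and Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *J. Mach. Learn. Res.* 5.

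Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

Klasnja, P. et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychol.* 34.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Lale, S., Azizzadenesheli, K., Hassibi, B. and Anandkumar, A. (2020). Logarithmic regret bound in partially observable linear dynamical systems. *NeurIPS*.

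Lei, H., Lu, Y., Tewari, A. and Murphy, S. (2017). An actor-critic contextual bandit algorithm for personalized mobile health interventions. arXiv:1706.09090.

Nahum-Shani, I. et al. (2018). Just-in-time adaptive interventions (JITAIs) in mobile health. *Ann. Behav. Med.* 52.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.

Venter, J. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* 38.

# Supplementary Material

## A Smoothness of the Regularized Average Reward

In Sections A–C, constants $C$ and terms $o(1)$ are deterministic and uniform over users, starting states and $\theta$. Both profiles are decreasing, log-convex and $O(k^{-\beta})$ for some $\beta>1$. They satisfy
$$\rho(k-1)\le C\rho(k),\qquad\rho(a)\rho(b)\le\rho(0)\rho(a+b),\qquad\sum_{i\ge0}2^{i/2}\rho(2^i\ell)\le C\rho(\ell).$$

We use two standard inequalities. Martingale differences satisfy Burkholder's inequality $\|\sum d_i\|_q\le C_q(\sum\|d_i\|_q^2)^{1/2}$ for $q\ge2$. In particular, a sum of $a$ policy scores has $L^q$ norm $O(\sqrt a)$. Hölder norms on $\Theta$ satisfy (Hörmander, 1976, Theorem A.5)
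$$\|h\|_{C^s}\le C\|h\|_{C^0}^{1-s/N}\|h\|_{C^N}^{s/N},\qquad0\le s\le N.\tag{4}$$

Write $\mathbb E_{u,\theta}$ for a run started at $U_0=u$, and put $J_{u,m}(\theta)=\mathbb E_{u,\theta}Y_m(\theta)$. Write $\mathbb E_s$ for conditioning on everything up to $X_s$ and $U_{s+1}$.

A *local* variable $\phi_t$ is a bounded function of $X_t$ and a fixed number of earlier observations. We include those earlier observations in the state. By Assumption 1, $\mathbb E_{u,\theta}\phi_k$ and $\mathbb E_{u,\theta}[\phi_k\phi'_{k'}]$, for $k'\ge k$, are within $C\rho(k)$ of their stationary values.

**Lemma 1.** Under Assumption 1 there are $s>2$, $c>0$ and $\beta'>1$ such that:

(a) $\|J\|_{C^s}\le C$, and $\|J_{u,m}-J\|_{C^s}\le Cm^{-c}$ for $m\ge1$.

(b) For local $\phi$ and $1\le a\le k+1$, the quantity $\mathbb E_{u,\theta}[(\psi_{k-a+1}+\dots+\psi_k)\phi_k]$ varies with $u$ by at most $C\sqrt a\,(1+k)^{-\beta'}$.

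(c) The truncated gradient $G_\ell=\mathbb E_\theta[\nabla Y_0+\sum_{0\le k<\ell}\psi_{-k}(Y_0-J)]$ satisfies $|G_\ell-\nabla J|\le C\sqrt\ell\,\rho(\ell)$.

*Proof.* Suppose a parameter is used at $a$ specified times and the other parameters are held fixed. The first derivative of the log-likelihood is a sum of $a$ scores. Its derivative of order $i\ge2$ is $O(a)=O(a^{i/2})$. By the chain rule and Burkholder's inequality, the expectation of a bounded variable therefore has $C^N$ norm at most $C_Na^{N/2}$ in that parameter.

(a) The difference $J_{u,2m}-J_{u,m}$ has $C^0$ norm $O(m^{-\beta})$ and $C^N$ norm $O(m^{N/2})$. By (4), its $C^s$ norm is $O(m^{s/2-\beta(1-s/N)})$. Take $2<s<\min(3,2\beta)$ and $N$ large, and sum over $m,2m,4m,\dots$.

(b) Use $\theta'$ at the last $a$ times and $\theta$ before. Let $h(\theta')$ be the difference between the expectations of $\phi_k$ from two starting states. Then $\|h\|_{C^0}\le C\rho(k)$, so (4) gives $|\nabla h(\theta)|\le C\sqrt a\,\rho(k)^{1-1/N}$. This gradient is the difference to be bounded. Take $N$ large.

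(c) We have $\nabla J_{u,m}=\mathbb E_{u,\theta}[\nabla Y_m+\sum_{k=0}^m\psi_{m-k}(Y_m-J)]$. Since $|\mathbb E_{m-a}(Y_m-J)|\le C\rho(a)$, the lags $a\le k<2a$ together contribute at most $C\sqrt a\,\rho(a)$. Sum over $a=2^i\ell$ and let $m\to\infty$, using (a). ∎

The variables $(A_t-\pi_t)f_t$ are martingale differences. Hence
$$\sigma^2(\theta,f^T\mu)=\sigma^2(\theta,0)-2c(\theta)^T\mu+\mu^TB(\theta)\mu,$$
where $B=\mathbb E_\theta[\pi_0(1-\pi_0)f_0f_0^T]$ and $c=\sum_{k\ge0}\mathbb E_\theta[(A_0-\pi_0)f_0Y_k]$. Thus $\mu^*=(\zeta I+B)^{-1}c$, evaluated at $\theta^*$.

**Lemma 2.** Among users satisfying Assumption 1, the quantities $F,B,c$ and $\sigma^2(\cdot,0)$ are uniformly continuous in $(M,\theta)$. If $d(M_n,M)\to0$, then $J_n\to J$ in $C^2$. If also $M$ satisfies Assumption 2 with constant $\kappa'$, then $\theta_n^*\to\theta^*$ and $H_n\to H$, and $M_n$ eventually satisfies Assumption 2 with any fixed $\kappa''<\kappa'$.

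*Proof.* The stationary law of $k+1$ consecutive observations is within $(k+1)\rho(n)$ of the law of $(X_n,\dots,X_{n+k})$ from a fixed state. The latter is $C(n+k+1)$-Lipschitz in $\theta$. So the stationary laws are uniformly continuous in $(M,\theta)$. The series defining $c$ and $\sigma^2$ are dominated by $C\rho(k)$, which proves the first claim.

Uniform convergence of $J_n$, Lemma 1(a) and (4) give convergence in $C^2$. On a small ball around $\theta^*$ we then have $-\nabla^2J_n\succeq2\kappa''I$ for large $n$. Outside that ball, the growth condition follows from uniform convergence. The remaining conditions follow by continuity. ∎

## B The Gradient Estimate

**Lemma 3.** Run a fixed $\theta$ for $n$ steps from any state. Form (3) with a fixed critic coefficient $|\mu|\le C$ and a window $\ell$, where $\ell\to\infty$ and $\ell/n\to0$. Then $\Xi=\hat G-\mathbb E\hat G$ satisfies
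$$|\mathbb E\hat G-\nabla J(\theta)|\le C\big(\sqrt\ell\,\rho(\ell)+\ell/n\big),\qquad\mathbb E|\Xi|^4\le C(\ell/n)^2,$$
$$\mathbb E\,\Xi\Xi^T=\frac\ell n\big\{\sigma^2(\theta,f^T\mu)F(\theta)+o(1)\big\}.$$

*Proof.* Number the times $1,\dots,n$. Put $w_t=W_t-J(\theta)$, $Q=\sum_tZ_tw_t$ and $\sigma^2=\sigma^2(\theta,f^T\mu)$. We use the martingale projections $\mathcal P_s=\mathbb E_s-\mathbb E_{s-1}$, as in Hall and Heyde (1980, Chapter 5).

*Step 1: small terms and bias.* A sum of local variables has bounded projections. Its centered average is therefore $O(n^{-1/2})$ in every $L^q$. Also $\|\operatorname{ave}Z_t\|_8\le C\ell/\sqrt n$. So replacing $\bar W$ by $J$ changes (3) by $O(\ell/n)$ in $L^4$. The last two terms of (3) fluctuate by $O(n^{-1/2})$, and their means are within $C/n$ of the stationary values.

For each lag $k<\ell$,
$$\Big|\sum_{t=k+1}^n\mathbb E[\psi_{t-k}w_t]-n\,\mathbb E_\theta[\psi_0w_k]\Big|\le C+Ck\rho(k)\le C.$$
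In stationarity, $\mathbb E_\theta[\psi_{-k}(A_0-\pi_0)f_0^T\mu]$ vanishes for $k\ge1$. For $k=0$ it cancels the middle term of (3). Hence $|\mathbb E\hat G-G_\ell|\le C\ell/n$, and Lemma 1(c) gives the bias bound.

*Step 2: martingale approximation of $Q$.* Fix $s\le t$ and put $k=t-s$. Split $Z_t$ into its terms with index below $s$, equal to $s$ and above $s$.

- The first part factors out of $\mathcal P_s$. It differs from $Z_{s-1}$ by at most $\min(k+1,\ell)$ scores, and $|\mathcal P_sw_t|\le C\rho(k)$.
- The second part contributes at most $C\rho(k)$ to $\mathcal P_s(Z_tw_t)$.
- The third part contributes at most $C\sqrt{\min(k,\ell)}\,(1+k)^{-\beta'}$, by Lemma 1(b).

Therefore
$$\|\mathcal P_s(Z_tw_t)-Z_{s-1}\mathcal P_sw_t\|_4\le C\sqrt{\min(k+1,\ell)}\,(1+k)^{-\beta'}.$$
The sum over $k$ is $o(\sqrt\ell)$ by dominated convergence.

Continue the run beyond time $n$ and put $D_s=\sum_{t\ge s}\mathcal P_sw_t$, which is bounded. Its terms with $t>n$ total at most $C\sum_{k>n-s}\rho(k)$. Since $Q-\mathbb EQ=\sum_s\mathcal P_sQ$, Burkholder's inequality and orthogonality give
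$$\|Q-\mathbb EQ\|_4\le C\sqrt{n\ell},\qquad\operatorname{Cov}Q=\sum_{s\le n}\mathbb E[Z_{s-1}Z_{s-1}^TD_s^2]+o(n\ell).\tag{5}$$

*Step 3: the constant.* Let $K=\lfloor\sqrt\ell\rfloor$ and consider a block $s<i\le s+K$. We have $D_i=w_i+v_i-v_{i-1}$ with $v_i=\sum_{t>i}\mathbb E_iw_t$ bounded. Over the block, $\sum D_i=\sum w_i+O(1)$. Moreover,
$$|\mathbb E_s[w_iw_{i+k}]-\mathbb E_\theta[w_0w_k]|\le C\min\{\rho(i-s),\rho(k)\}.$$
These errors total at most $C\sum_{k\le K}(k+1)\rho(k)=o(K)$. Thus
$$\mathbb E_s\sum D_i^2=\mathbb E_s\Big(\sum D_i\Big)^2=K(\sigma^2+o(1)).$$
Within the block, $\|Z_{i-1}-Z_s\|_2\le C\sqrt K=o(\sqrt\ell)$. For $s\ge\ell$ we have $\mathbb EZ_sZ_s^T=\ell F(\theta)+O(1)$. Each such block therefore contributes $K\ell\{\sigma^2F(\theta)+o(1)\}$ to (5). The remaining $O(\ell)$ indices contribute $O(\ell^2)=o(n\ell)$. ∎

## C Proofs of Theorems 1 and 2

**Lemma 4.** There are events $\mathcal E_j$, determined by the end of epoch $j$, with $P(\mathcal E_j^c)\le Ct_j^{-3}$, on which
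$$|\bar\theta_j-\theta^*|=o(m_j^{-1/2}),\qquad\hat H_j=H+o(1).$$
On $\mathcal E_j$, the estimates $\hat\mu_j$ and $\hat F_j$ are within $o(1)$ of their population values at $\hat\theta_j$. If $|\hat\mu_{j-1}|\le C$, then also $\hat\sigma_j^2=\sigma^2(\hat\theta_j,f^T\hat\mu_{j-1})+o(1)$.

*Proof.* Condition on the start of the epoch. Consider the averages in (1), (2), $\hat F_j$, $\bar W$ and $\hat\sigma_j^2$, with $J$ in place of $\bar W$ in the last. Each summand involves $O(m_j)$ consecutive times and is bounded by $C^{m_j}=j^{O(1)}$. The same bound holds for the $C^3$ norm of a summand of (2).

If a summand begins $k$ steps after time $s$, its conditional mean varies with $U_{s+1}$ by at most $j^{O(1)}\rho(k)$. For (2), this holds because the weights switch the parameter to $\theta$ for the last $m_j$ steps. Each average therefore has martingale increments of size at most $j^{O(1)}/n_j$.

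Since $n_j$ exceeds every power of $j$, Azuma's inequality applies to each average and to an $n_j^{-1}$-net of $\Theta$. It shows that all the averages are within $Cn_j^{-1/3}$ of their means, uniformly in $\theta$, with probability at least $1-Ct_j^{-3}$. By (4), the deviation of $\hat J_j$ is then $o(1)$ in $C^2$.

The mean of $\hat J_j$ is a mixture of the functions $J_{u,m_j-1}$. Hence $\|\hat J_j-J\|_{C^0}=o(1/m_j)$, and $\|\hat J_j-J\|_{C^2}=o(1)$ by Lemma 1(a). Assumption 2 gives the first two claims. The other means are truncations of the series defining their targets, up to $j^{O(1)}/n_j$. Restoring $\bar W$ changes $\hat\sigma_j^2$ by $O(m_jn_j^{-1/3})$. ∎

The remaining arguments apply to any nondecreasing window with $\ell(2t)=O(\ell(t))$, $\ell(t)=O(\sqrt t)$ and $\sqrt t\,\rho(\ell(t))=O(1)$. Call the window *long* if $\sqrt t\,\rho(\ell(t))\to0$. The windows in Theorem 2 are long.

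Put $a_j=n_j/t_j$, which tends to zero, and $\Delta_j=\hat\theta_j-\theta^*$. We have $c\,\ell_j/t_j\le V_j\le\ell_j/t_j$ and
$$V_j=(1-a_j)^2V_{j-1}+a_j\ell_j/t_j.\tag{6}$$

**Mean squared error.** Let $\Omega_j=\mathcal E_{j-2}\cap\mathcal E_{j-1}$. On this event $\Delta_{j-1}$ and $\Delta_j$ are $o(1)$. So $\hat\mu_{j-1}=\mu^*+o(1)$, $\hat H_{j-1}=H+o(1)$ and $\nabla J(\hat\theta_j)=-(H+o(1))\Delta_j$. Lemma 3 gives
$$\theta_j'-\theta^*=(1-a_j)\Delta_j+a_j(r_j+\hat H_{j-1}^{-1}\Xi_j).\tag{7}$$
The remainder $r_j$ is determined at the start of the epoch, and $|r_j|\le o(1)|\Delta_j|+C\sqrt{\ell_j/t_j}$. For a long window this $C$ can be replaced by $o(1)$. The term $\hat H_{j-1}^{-1}\Xi_j$ has conditional mean zero and conditional covariance $(\Sigma+o(1))\ell_j/n_j$.

Let $|x|_\Gamma^2=x^T\Gamma x$, where $\Gamma$ is symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. On $\mathcal E_j$, for large $j$, a rejected proposal has $|\theta_j'-\theta^*|\ge m_j^{-1/2}/2$. The pilot that replaces it has error $o(m_j^{-1/2})$. In either case $|\Delta_{j+1}|_\Gamma\le|\theta_j'-\theta^*|_\Gamma$.

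Put $x_j=\mathbb E|\Delta_{j+1}|_\Gamma^2$ and fix $\eta\in(0,1/2)$. Square (7), apply Young's inequality to the cross term containing $r_j$, and add $O(t_j^{-3})$ for the bad events. For large $j$,
$$x_j\le(1-a_j)^2(1+\eta a_j)x_{j-1}+(c_1+\eta)a_j\ell_j/t_j.$$
Here $c_1=\operatorname{tr}(\Gamma\Sigma)$ for a long window, and $c_1$ is a constant otherwise.

By (6) and $V_j\le\ell_j/t_j$, the sequence $y_j=x_j-V_j(c_1+\eta)/(1-\eta)$ satisfies $y_j\le(1-a_j)^2(1+\eta a_j)y_{j-1}$. Since $1-a_j=t_{j-1}/t_j$, its positive part is $O(t_j^{-2+\eta})=o(V_j)$. Thus $x_j\le CV_j$ in all cases. For a long window, letting $\eta\downarrow0$ gives
$$\mathbb E|\Delta_{j+1}|_\Gamma^2\le(\operatorname{tr}(\Gamma\Sigma)+o(1))V_j.\tag{8}$$

**Proof of Theorem 1.** On $\mathcal E_j$, the regret per step in epoch $j+1$ is $(\frac12+o(1))|\Delta_{j+1}|_H^2$. For $t$ in that epoch, $V_j\le(1+o(1))\ell(t)/t$. Under (G), apply (8) with $\Gamma=H$ and use $\sum_{t\le T}\ell(t)/t\sim(\tau/4)\log^2T$. Under (P), use $x_j\le CV_j$ and $\sum_{t\le T}\ell(t)/t=O(T^{1/(2\beta)})$. ∎

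**Proof of Theorem 2.** The moment bound follows from (8) with $\Gamma=ww^T+\eta I$ and $\eta\downarrow0$. Consistency of $\hat\Sigma_j$ follows from Lemmas 2 and 4.

By (7) and Markov's inequality, the probability of a bad event or a rejection in epoch $i$ is at most $Cm_i\ell_i/t_i$. This is summable. Choose $j_0\to\infty$ with $t_{j_0}\le t_j^{1/3}$. With probability tending to one, (7) telescopes to
$$t_j\Delta_{j+1}=t_{j_0-1}\Delta_{j_0}+\sum_{i=j_0}^jn_ir_i1_{\Omega_i}+\sum_{i=j_0}^jn_i\hat H_{i-1}^{-1}\Xi_i1_{\Omega_i}.$$
Divide by $t_j\sqrt{V_j}\asymp\sqrt{t_j\ell_j}$. The first term vanishes. So does the second, because $\sum_in_i\,o(\sqrt{\ell_i/t_i})=o(\sqrt{t_j\ell_j})$.

The third term is a martingale. Its normalized conditional covariance is $\Sigma+o_P(1)$. Its normalized fourth moments sum to $O(\max_{i\le j}n_i/t_j)=o(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now applies along any sequence of users for which $\Sigma$ converges. Since $\Sigma$ is bounded over $\mathcal M$, the convergence is uniform. ∎

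## D A Least Favorable Family

Call a user $M_0$ a *base* if it has the following properties.

- **(B1)** $\gamma(m)<\rho(m)/\rho(0)$ for some $m$.
- **(B2)** For each $k$ there is $\bar\gamma_k<\rho(k)$ such that, for all large $N$, the laws of $(X_k,\dots,X_{N-1},U_N)$ from any two states, under any common parameter sequence, are within $\bar\gamma_k$.
- **(B3)** Assumption 2 holds with a constant larger than $\kappa$.

Regular users are bases, and bases belong to $\mathcal M$. Fix a base with optimum $\theta_0$. Constants may now depend on it.

Since $\gamma$ is submultiplicative, (B1) implies that it decays geometrically and that $\gamma(k)=o(\rho(k))$. Fix a reference state $u_0$. By (4), the series $v_\theta(u)=\sum_{k\ge0}\{J_{u,k}(\theta)-J_{u_0,k}(\theta)\}$ converges in $C^2$, uniformly in $u$. It solves
$$v_\theta(u)+J(\theta)=\mathbb E_{u,\theta}[Y_0+v_\theta(U_1)].$$
With $v=v_{\theta_0}$, define
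$$q(u,a)=\mathbb E[R_0+v(U_1)\mid U_0=u,A_0=a],\qquad b^*(u)=q(u,1)-q(u,0),$$
$$e_t=R_t+v(U_{t+1})-q(U_t,A_t),\qquad\sigma_0^2=\mathbb E_{\theta_0}e_0^2.$$
At $\theta_0$ we have $Y_t-J=e_t+(A_t-\pi_t)b^*(U_t)+v(U_t)-v(U_{t+1})$. The first two terms on the right are orthogonal martingale differences, so
$$\sigma^2(\theta_0,b)=\sigma_0^2+\mathbb E_{\theta_0}\big[\pi_0(1-\pi_0)(b^*(U_0)-b_0)^2\big].\tag{9}$$
Assume $\sigma_0>0$. This section obtains bounds in terms of $\sigma_0$, and Section E replaces it by $\sigma_*$.

**The family.** Fix an integer $K$, a clipping level $\chi$ and then a small $\eta>0$. Consider amplitudes $\epsilon_i$ and windows $L_i$, for $i\le K$, that depend on $T$. With $\epsilon=\sum\epsilon_i$ and $L=\max L_i$, require
$$\epsilon_i\le\eta\rho(L_i),\qquad L_i\asymp L\to\infty,\qquad\epsilon L\to0.\tag{10}$$
Evaluate $\psi_t$ at $\theta_0$, whatever policy is in use, and put
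$$N_{i,t}=(L_iF)^{-1/2}\sum_{k=1}^{L_i}\psi_{t-k},\qquad\xi_{i,t}=N_{i,t}\min\{1,\chi/|N_{i,t}|\}.$$
For $z=(z_1,\dots,z_K)$ with $z_i\in\mathbb R^p$ and $|z_i|\le\epsilon_i$, let $M_z$ have the transition kernel
$$\Big(1+e_t\sum_iz_i^T\xi_{i,t}\Big)P(dr,du'\mid U_t,A_t).$$
Its state consists of $U_t$ and the last $L$ observations, padded with fixed values at the start. This is a probability kernel for large $T$, because $e_t$ is bounded and has conditional mean zero.

**Lemma 5.** For small $\eta$ and large $T$, every $M_z$ lies in $\mathcal M$, and $\sup_zd(M_z,M_0)\to0$.

*Proof.* Take $m$ from (B1) and fix $\gamma_1$ with $\gamma(m)<\gamma_1<\rho(m)/\rho(0)$. Couple two runs in blocks of $m$ steps, as follows.

If $U\ne U'$ at the start of a block, couple their values at the end of the block maximally. They then differ with probability at most $\gamma(m)+C\epsilon\le\gamma_1$. If $U=U'$, couple the runs step by step. A disagreement then has probability at most $C\sum\epsilon_i$, where the sum is over those $i$ for which the last $L_i$ observations differ at the start of the block.

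Let $p_n=P(U_{nm}\ne U'_{nm})$ and $q_k=P((U_k,X_k)\ne(U_k',X_k'))$. Put
$$y_n=C\sum_i\epsilon_i\,P(\text{the }L_i\text{ observations before time }nm\text{ differ}).$$
Then
$$p_{n+1}\le\gamma_1p_n+y_n,\qquad q_k\le p_n+y_n\quad(nm\le k<nm+m).\tag{11}$$

We prove by induction that $p_n\le\rho(nm)$, $y_n\le C_1\eta\rho(nm)$ and $q_k\le C_2\rho(k)$. Here $C_2=2\rho(0)/\rho(m)$, and $C_1$ does not depend on $\eta$. Initially $p_0\le1<\rho(0)$.

Suppose the bounds hold for $p_n$ and for $q_k$ with $k<nm$. If $nm\le L_i$, then $\epsilon_i\le\eta\rho(nm)$. Otherwise, log-convexity gives
$$\rho(L_i)\rho(nm-L_i+a)\le\rho(nm)\rho(a),\qquad0\le a<L_i.$$
A union bound and the summability of $\rho$ then give the bound on $y_n$. If $\gamma_1+C_1\eta\le\rho(m)/\rho(0)$, then (11) and $\rho(nm)\rho(m)\le\rho(0)\rho(nm+m)$ complete the induction.

The ratio $x_n=p_n/\rho(nm)$ now satisfies $x_{n+1}\le(\gamma_1x_n+C_1\eta)\rho(0)/\rho(m)$, which is a contraction. So for small $\eta$ there is $k_0$, independent of $T$, with $q_k\le\rho(k)$ for all $k\ge k_0$. This proves Assumption 1 when $\min I\ge k_0$.

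Now let $k=\min I<k_0$ and $N=k_0+L$. The observations from time $k$ onward are generated from $(X_k,\dots,X_{N-1},U_N)$ by a kernel that does not depend on the starting state. The law of this vector is within $CN\epsilon=o(1)$ of its law under $M_0$. By (B2), the distance between the two runs is at most $\bar\gamma_k+o(1)\le\rho(k)$.

Finally, the laws of the first $n$ observations under $M_z$ and $M_0$ are within $Cn\epsilon$. Both users satisfy Assumption 1, so $d(M_z,M_0)\to0$. Lemma 2 and (B3) give Assumption 2. ∎

We need one moment calculation. Under $M_0$ and $\theta_0$, from any state at time $t-L_i$,
$$\mathbb E[N_{i,t}N_{i,t}^Te_t^2]=\sigma_0^2I+o(1),\qquad\mathbb E|N_{i,t}|^4\le C.\tag{12}$$
The second bound is Burkholder's inequality. For the first, delete the last $\lceil\sqrt L\rceil$ scores, which changes $N_{i,t}$ by $o(1)$ in $L^2$. Given the earlier history, $e_t^2$ has mean $\sigma_0^2+o(1)$. The remaining scores are orthogonal, and their average covariance tends to $F$.

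**Lemma 6.** Uniformly in $z$, we have $\|J_z-J_0\|_{C^2}\to0$, $|\theta^*(z)-\theta_0|\le C\epsilon\sqrt L$ and
$$\frac{\partial\theta^*(z)}{\partial z_i}=\sqrt{L_i}\,\big\{\sigma_0^2H^{-1}F^{1/2}+O(\chi^{-2})+o(1)\big\}.$$
The constant in $O(\chi^{-2})$ depends only on the base.

*Proof.* Let $\mathcal K$ be the $(L+N_0)$-step kernel of the state of $M_z$ under $\pi_\theta$. By the coupling above, it contracts total variation by a factor $1/2$ for a fixed large $N_0$. So $I-\mathcal K$ has an inverse of norm at most $2$ on signed measures of mass zero.

The score of a path with respect to $(z,\theta)$ is a martingale with bounded increments. The second derivatives of the log-likelihood are $O(L)$. In operator norm, therefore, $\|\partial\mathcal K\|=O(\sqrt L)$ and $\|\partial^2\mathcal K\|=O(L)$.

Let $\nu$ be the stationary law. Differentiating $\nu=\nu\mathcal K$ along any direction gives
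$$\partial\nu=\nu\,\partial\mathcal K\,(I-\mathcal K)^{-1},\qquad\partial^2\nu=(\nu\,\partial^2\mathcal K+2\,\partial\nu\,\partial\mathcal K)(I-\mathcal K)^{-1}.$$
These have norms $O(\sqrt L)$ and $O(L)$. For the state of the base, the same argument gives $O(1)$.

Take the stationary expectation of $Y_0+v_\theta(U_1)-v_\theta(U_0)$ under $M_z$. This gives the exact identity
$$J_z(\theta)=J_0(\theta)+\sum_iz_i^T\Phi_i(z,\theta),\qquad\Phi_i(z,\theta)=\mathbb E^{M_z}_\theta[\xi_{i,0}\,\omega_\theta(U_0)],$$
where $\omega_\theta(u)=\mathbb E^{M_0}_{u,\theta}[e_0(R_0+v_\theta(U_1))]$. The first and second derivatives of $\Phi_i$ are $O(\sqrt L)$ and $O(L)$. Hence $\|J_z-J_0\|_{C^1}\le C\epsilon\sqrt L$ and $\|J_z-J_0\|_{C^2}\le C\epsilon L$. With quadratic growth, this proves the first two claims.

At $(z,\theta^*(z))$, the mixed derivative $\nabla_\theta\nabla_{z_i}^TJ_z$ therefore equals $\nabla_\theta\Phi_i^T(0,\theta_0)$, up to $O(\epsilon L^{3/2})=o(\sqrt L)$.

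To compute this matrix, differentiate the law of $U_{-L_i}$, the likelihood of the next $L_i$ actions, and $\omega_\theta$. The first and last contribute $O(1)$. Since $\omega_{\theta_0}(u)=\mathbb E_{u,\theta_0}e_0^2$,
$$\nabla_\theta\Phi_i^T(0,\theta_0)=(L_iF)^{1/2}\,\mathbb E_{\theta_0}[N_{i,0}\xi_{i,0}^Te_0^2]+O(1).$$
By (12), this expectation is $\sigma_0^2I+O(\chi^{-2})+o(1)$. The implicit function theorem finishes the proof. ∎

Let the vectors $z_i/\epsilon_i$ be independent, with a fixed smooth density that is supported in the unit ball and has finite Fisher information. Write $\bar{\mathbb E}$ for expectation under this prior.

**Lemma 7.** Let $\tilde\theta$ use the data up to time $t$, and put $\mathcal V=\bar{\mathbb E}[(\tilde\theta-\theta^*(z))(\tilde\theta-\theta^*(z))^T]$.

(a) For large $\chi$ and $T$, we have $\mathcal V\succeq cL_i(t+\epsilon_i^{-2})^{-1}I$.

(b) If $t\epsilon_i^2\to\infty$ and $(L/t)\,\bar{\mathbb E}\,\mathrm{Reg}(t)\to0$, then
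$$\mathcal V\succeq\frac{L_i}t\big\{\sigma_0^2H^{-1}FH^{-1}-(O(\chi^{-2})+o(1))I\big\}.$$

*Proof.* Reveal the hidden states to the estimator. Let $\mathcal S$ be the gradient in $z_i$ of the log joint density of $z$ and the data. Integration by parts gives
$$\bar{\mathbb E}[(\tilde\theta-\theta^*(z))\mathcal S^T]=\bar{\mathbb E}[\partial\theta^*/\partial z_i]=:\mathcal D.$$
By the Cauchy–Schwarz inequality, $\mathcal V\succeq\mathcal D(\bar{\mathbb E}\mathcal S\mathcal S^T)^{-1}\mathcal D^T$. The action probabilities do not involve $z$, so
$$\bar{\mathbb E}\mathcal S\mathcal S^T\preceq C\epsilon_i^{-2}I+(1+o(1))\sum_{s\le t}\bar{\mathbb E}[\xi_{i,s}\xi_{i,s}^Te_s^2].$$
The summands are bounded, so Lemma 6 gives (a).

For (b), take $s>L_i$ and condition on $z$ and the history before time $s-L_i$. Compare the next $L_i+1$ steps with a run of $M_0$ under $\theta_0$ from the same state. By the chain rule, the expected Kullback–Leibler divergence is at most
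$$C\sum_{s'=s-L_i}^s\bar{\mathbb E}|\theta_{s'}-\theta_0|^2+CL\epsilon^2.$$
By Assumption 2 and Lemma 6, its average over $s\le t$ is at most $C(L/t)\bar{\mathbb E}\,\mathrm{Reg}(t)+C(\epsilon L)^2=o(1)$.

Now apply Pinsker's inequality, the bound $\xi\xi^T\preceq NN^T$ and (12). The first $L_i=o(t)$ terms are negligible. We obtain $\bar{\mathbb E}\mathcal S\mathcal S^T\preceq t(\sigma_0^2+o(1))I$, and Lemma 6 gives (b). ∎

## E Proofs of Theorems 3 and 4

Revealing the hidden state loses the second term of (9), so $\sigma_0$ can be smaller than $\sigma_*$. We recover the loss by passing to a nearby base whose state says little beyond the observed history.

**Lemma 8.** If $M_0$ is regular, there are bases $\tilde M_\delta$ with $d(\tilde M_\delta,M_0)\to0$ and $\liminf\sigma_0^2(\tilde M_\delta)\ge\sigma_*^2(M_0)$ as $\delta\downarrow0$.

*Proof.* *Step 1: restarts.* Let $\nu_0$ be the stationary law of $U_t$ under $\theta_0$. Let $M_\delta$ follow $M_0$, except that after each step, with probability $\delta$, the state is replaced by a fresh draw from $\nu_0$. Restarts do not increase $\gamma(k)$.

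In stationarity, the time since the last restart equals $a$ with probability $\delta(1-\delta)^a$. Since $\rho$ is summable, $d(M_\delta,M_0)$ and $\|J_\delta-J_0\|_{C^0}$ are $O(\delta)$. By Lemma 1(a), (4) and quadratic growth, the optimum $\theta_\delta$ satisfies
$$|\theta_\delta-\theta_0|\le C\|J_\delta-J_0\|_{C^1}\le C\delta^{1-1/s}=o(\sqrt\delta).\tag{13}$$

*Step 2: a new state.* Let the *record* $O_t$ consist of the observations since the last restart, together with $S_t$. Let $\Pi(O_t)$ be the conditional law of $U_t$ given the record, defined recursively from $\nu_0$ by regular conditional distributions. It does not depend on the policy. Put $k_\delta=\lceil\delta^{-2}\rceil$.

The state of $\tilde M_\delta$ is $O_t$ while the time since the last restart is at most $k_\delta$, and is $U_t$ afterward. From a record $O$, it draws a state from $\Pi(O)$ and takes one step of $M_\delta$. Started from $O$, its path has the law of the corresponding function of a path of $M_\delta$ started from $\Pi(O)$. In particular, $d(\tilde M_\delta,M_\delta)=0$.

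For $N>k_\delta+1$, its state at time $N$ depends only on the path of $M_\delta$, including restarts, from time $N-k_\delta-1$ onward. This gives (B2) with $\bar\gamma_k=\gamma(k)$. It also gives $\tilde\gamma(N)\le\gamma(N-k_\delta-1)=o(\rho(N))$, and hence (B1). Lemma 2 gives (B3) for small $\delta$.

*Step 3: the variance.* Let $\tilde b$ be the function $b^*$ of $\tilde M_\delta$. By (9) and Lemma 2,
$$\sigma_0^2(\tilde M_\delta)=\sigma^2_{M_0}(\theta_0,0)-\mathbb E_{\theta_\delta}[\pi_0(1-\pi_0)\tilde b^2]+o(1).\tag{14}$$
For any base,
$$b^*(u)=\sum_{k\ge0}\{\mathbb E[Y_k\mid U_0=u,A_0=1]-\mathbb E[Y_k\mid U_0=u,A_0=0]\}.$$
This series is linear in the law of the starting state and dominated by $C\rho(k)$. Each of its terms for $M_\delta$ converges uniformly to the term for $M_0$. So $\tilde b$ is bounded, and $\tilde b(O)=\int b^*\,d\Pi(O)+o(1)$ uniformly over records, where $b^*$ refers to $M_0$. The state is a record with probability tending to one.

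The stationary laws of the record under $\theta_\delta$ and $\theta_0$ have Kullback–Leibler divergence at most $C|\theta_\delta-\theta_0|^2/\delta$. This is $o(1)$ by (13), so we may evaluate (14) at $\theta_0$.

Under $\theta_0$, a record of age $a$ is a stationary segment of $M_0$. On such records, $\int b^*d\Pi$ equals $b^{(a)}=\mathbb E_{\theta_0}[b^*(U_0)\mid X_{-a},\dots,X_{-1},S_0]$. By (9),
$$\mathbb E_{\theta_0}[\pi_0(1-\pi_0)(b^{(a)})^2]=\sigma^2(\theta_0,0)-\sigma^2(\theta_0,b^{(a)})\le\sigma^2(\theta_0,0)-\sigma_*^2.$$
Average over $a$ and substitute in (14). ∎

Each $\mathcal N_r$ contains a neighborhood in $\mathcal M$ of $\tilde M_\delta$ for small $\delta$. The matrices $H$ and $F$ of $\tilde M_\delta$ converge to those of $M_0$ by Lemma 2. For the lower bounds in Theorems 3 and 4(a), it therefore suffices to work at a base and obtain $\sigma_0$ in place of $\sigma_*$.

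Below, $L_i$ is always the largest integer with $\eta\rho(L_i)\ge\epsilon_i$. Each choice of amplitudes satisfies (10), so by Lemma 5 the prior is eventually supported in the required neighborhood.

**Proof of Theorem 3.** *Upper bounds.* Under (G), choose $b$ with $\sigma^2(\theta^*,b)$ close to $\sigma_*^2$ at $M_0$. Take $f$ proportional to $b$ and $\zeta$ small. Then $\sigma_f^2$ is close to $\sigma_*^2$ at $M_0$. Apply Theorem 1 and let $r\downarrow0$, using Lemma 2. Under (P), Theorem 1 applies directly.

*Lower bound under (G).* Put $T_i=T^{i/K}$ and $\epsilon_i=T_i^{-1/2}\log T$. Then $L_i\sim\frac\tau2\frac iK\log T$. We may assume $\bar{\mathbb E}\,\mathrm{Reg}(T)\le\log^3T$, since otherwise there is nothing to prove. Lemma 7(b) then applies at scale $i$, uniformly over $T_i\le t\le T$.

Fix $\eta'>0$. Let $\tilde\theta_t=\theta_t$ if $\theta_t$ lies in a sufficiently small fixed ball around $\theta_0$, and let $\tilde\theta_t=\theta_0$ otherwise. For large $T$,
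$$J_z(\theta^*(z))-J_z(\theta_t)\ge\tfrac12(1-\eta')|\tilde\theta_t-\theta^*(z)|_H^2.$$
Inside the ball, this follows from the $C^2$ convergence in Lemma 6. Outside it, the left side is bounded away from zero and the right side tends to zero.

Apply Lemma 7(b) to each $\tilde\theta_t$ and sum over $t$:
$$\bar{\mathbb E}\,\mathrm{Reg}(T)\ge\frac{1-\eta'}2\big\{\sigma_0^2\operatorname{tr}(H^{-1}F)-O(\chi^{-2})-o(1)\big\}\sum_{i=1}^{K-1}L_i\sum_{T_i\le t<T_{i+1}}\frac1t.$$
The double sum is asymptotic to $\frac\tau4\frac{K-1}K\log^2T$. Let $T\to\infty$, and then let $K,\chi\to\infty$ and $\eta'\downarrow0$.

*Lower bound under (P).* Take $K=1$ and $\epsilon_1=T^{-1/2}$. Then $L\asymp T^{1/(2\beta)}$, and $\epsilon L\to0$ because $\beta>1$. Lemma 7(a) and Assumption 2 give expected regret at least $cL/T$ at every $t\le T$. Summing gives $cL$. ∎

**Proof of Theorem 4.** (a) Take $K=1$ and $\epsilon_1=T^{-1/2}\log T$, so that $L_1\sim L(T)$. Apply Lemma 7(b) with $t=T$, and let $\chi\to\infty$.

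(b) Use $M_0$ itself as the base. It is fully observed, so (9) gives $\sigma_0=\sigma_*>0$. Take $K=1$, $\epsilon_1=T^{-1/2}$ and $\chi$ large. Compare $z=0$ with a vector of length $c_1T^{-1/2}$, where $c_1\le1$.

By Lemma 6, the two optima are at least $cc_1\sqrt{L(T)/T}$ apart. Under any design, the two laws of the data have Kullback–Leibler divergence at most $Cc_1^2$. By Pinsker's inequality, the confidence set contains both optima with probability at least $1-2\alpha-Cc_1$ under $M_0$. Taking $c_1$ small completes the proof. ∎
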